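# A Simple Strongly Polynomial Algorithm for Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Regression (*QR*) fits a linear model by minimizing a weighted sum of absolute errors. Shetiya, Hasan, Asudeh and Das gave a randomized strongly polynomial algorithm for it, with expected time $O(n\log^2 n)$ for $n$ points in two dimensions and $O(d\,n^{d-1}\log^2 n)$ in $d$ dimensions.

This paper gives a short, self-contained proof of these bounds, with no general position assumption. The algorithm is a variant of Gaussian elimination. It removes the variables from the residuals one at a time, using sampled pivots that are small and positive at the optimum. The constants that remain certify the signs of half of the residuals in expectation. The only probabilistic fact needed concerns the rank of the smallest element of a random sample. For every fixed $d$ the expected time is $O(n)$, which matches Zemel's classical bound without using Megiddo's multidimensional search.

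## 1 Introduction

A linear regression model predicts a response from $d-1$ predictors, and its $d$ coefficients are fitted to $n$ observations. Least squares estimates the conditional mean and requires only the solution of a linear system. *Quantile Regression* [7] estimates a conditional quantile, such as the median. It is less sensitive to outlying responses, but fitting it is a linear program with $\Theta(n)$ variables and constraints, even when $d=2$.

The aim of this paper is an algorithm for QR that is fast in low dimensions and can be verified from first principles. Time is counted in arithmetic operations, comparisons and draws of a uniformly random index. As in [14], *strongly polynomial* is understood for each fixed $d$: the number of operations is polynomial in $n$, and on rational input all numbers have polynomial bit length.

### 1.1 Prior Work

The main result of Shetiya et al. [14, Theorems 4 and 5] is an expected time of $O(n\log^2 n)$ for $d=2$ and $O(d\,n^{d-1}\log^2 n)$ for $d\ge3$. Their algorithm narrows a slab around the optimum of the dual arrangement, which is assumed to be in general position. Each step samples a vertex uniformly from the slab. This is done by inversion counting in the plane and by a further recursion in higher dimensions.

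Near-linear and linear bounds are older for median regression, whose objective differs from that of other quantiles only by an affine term. Megiddo and Tamir [10] simulate a parallel sorting algorithm at the unknown optimal slope. Zemel [17] obtains deterministic linear time in every fixed dimension; see also [16] for the plane. He uses Megiddo's multidimensional search [9], which finds a median slope, changes coordinates, pairs up the hyperplanes and runs two searches of lower dimension. Dyer and Frieze [2] randomized that search for linear programming.

| Reference | Dimension | Time | Search method |
|---|---|---|---|
| [10] | $d=2$ | $O(n\log^2 n)$ | simulated parallel sorting |
| [17] | fixed $d$ | $O(n)$ | multidimensional search |
| [14] | $d\ge2$ | expected $O(d\,n^{d-1}\log^2 n)$ | sampling vertices in a slab |

*Table 1: Earlier bounds and the searches behind them.*

More recently, Volz, Storath and Weinmann [15] gave a simple planar method for the median, with a proven bound of $O(n^{7/3})$. Recent preprints give strongly polynomial algorithms for general linear programming. The bound in [8] becomes $O(n^{50})$ for the QR program.

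The closest geometric construction comes from point location. Following Meiser [11], Ezra and Sharir [4] enclose an unknown point in a prism by choosing a floor and a ceiling for each coordinate from a random sample; see also [3]. They intersect the other sampled hyperplanes with both the floor and the ceiling, and prove that only one intersection matters. They then bound the number of hyperplanes crossing the prism by Clarkson–Shor theory [1], and find those hyperplanes by linear programming. Kane, Lovett and Moran [5] also infer signs from comparisons within a sample.

### 1.2 Technical Contributions

The outer scheme used here is that of Megiddo and Zemel: test hyperplanes by recursion on the dimension, and remove residuals whose signs are known. Lemma 1 adapts Megiddo's hyperplane test. Merging residuals of known sign also appears in the preprocessing of Portnoy and Koenker [12].

The contribution is a simpler search, ELIMINATE, and its analysis in Lemmas 2 and 3. Its pivots correspond to the floors and ceilings of [4], but three changes remove the geometry.

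1. It treats a residual and its negative separately, so each needs only one subtraction per variable.
2. It draws a fresh sample for each pivot, so the analysis concerns one sorted list of numbers.
3. It applies the subtractions to all residuals, so each sign is read from a constant.

The resulting proof is the same in every dimension. It needs no vertex sampling, median finding, parametric search or sampling theorem.

| Dimension | Expected time | Reference |
|---|---|---|
| $d=2$, or any fixed $d$ | $O(n)$ | Theorem 1 |
| general $d$ | $O((10d)^{2d}\,n)$ | Theorem 1 |
| general $d\ge2$ | $O(n^{d-1})$ | Corollary 1 |

*Table 2: The bounds proved here. The constants in the last two rows do not depend on $d$.*

Thus the bounds of [14, Theorems 4 and 5] are obtained by a different algorithm, and without the logarithms. The separate deterministic $k$-set algorithm of [14] is not treated here.

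## 2 Preliminaries

### 2.1 Running Example

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $x_i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| $y_i$ | 1 | 3 | 2 | 6 | 3 | 10 | 7 |

*Table 3: Seven points whose median regression line is $y=x$.*

Let $r_i=y_i-\beta_1-\beta_2x_i$ be the residual of point $i$ in Table 3. For every $\beta$,
$$r_6=r_2+2(r_4-r_2)+1 .$$
Once $r_2$ and $r_4-r_2$ are known to be positive at the optimum, the same follows for $r_6$. The algorithm produces many identities of this kind at once.

### 2.2 Quantile Regression Problem Definition

The data are responses $y_i\in\mathbb R$ and predictor vectors $X_i\in\mathbb R^d$ for $1\le i\le n$. The $X_i$ have first coordinate $1$ and form the rows of a matrix $X$. The residuals are $r_i(\beta)=y_i-X_i^T\beta$.

> **Quantile Regression.** Given the data and $\tau\in(0,1)$, find $\beta\in\mathbb R^d$ that minimizes
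> $$\sum_{i=1}^n\Big(\tau\max(r_i(\beta),0)+(1-\tau)\max(-r_i(\beta),0)\Big).$$

Twice this objective equals $(2\tau-1)\sum_i r_i+\sum_i|r_i|$.

### 2.3 Other Useful Notations

**Instances.** An *instance* of dimension $d$ with $n$ *terms* is a function
$$f=\ell+\sum_{i=1}^n|r_i|$$
that is bounded below, where $\ell,r_1,\dots,r_n$ are arbitrary affine functions on $\mathbb R^d$. QR is a special case. Every function of this form is convex and Lipschitz. The restriction of an instance to a hyperplane is an instance of dimension $d-1$, obtained by substituting for one variable.

**Minimizers.** The only outside fact used is that an affine function bounded below on a nonempty polyhedron attains its minimum, and does so at a vertex if the polyhedron contains no line [13, Chapters 7–8]. An instance is affine on each of the finitely many *cells* $\{\beta:\sigma_ir_i(\beta)\ge0\text{ for all }i\}$, where $\sigma\in\{\pm1\}^n$. Hence its set of minimizers $M$ is nonempty. It is also closed.

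**Fixing a term.** To *fix* term $i$ with sign $\sigma=\pm1$ is to delete $|r_i|$ and add $\sigma r_i$ to $\ell$.

## 3 ELIMINATIONQR: A Randomized Algorithm for Quantile Regression

The algorithm works in rounds. Each round fixes some terms without changing $M$. When no term remains, $f$ is affine and bounded below, so it is constant and any point is returned. In dimension $0$ the only point is returned at once.

Two functions are needed. SIDE locates $M$ relative to one hyperplane, and ELIMINATE uses a few such answers to fix many terms. The proofs are in Appendix A and the pseudocode is in Appendix B.

### 3.1 The SIDE Function

**Lemma 1.** *Let $f$ be an instance with $n\ge1$ terms, and let $h$ be a nonconstant affine function. One can find either a point of $M$, or a sign $s$ such that $sh>0$ on all of $M$. This takes $O(dn)$ operations and the solution of three instances of dimension $d-1$ with at most $n$ terms each.*

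To *test* $h$ is to apply Lemma 1, or to read off the sign of $h$ if it is constant. If a test finds a point of $M$, the current call of the algorithm *stops* and returns that point. Otherwise the test gives the sign of $h$ on $M$. Two functions are compared on $M$ by testing their difference.

### 3.2 The ELIMINATE Function

A round starts with a list of $2n$ *entries*, which are copies of $r_1,-r_1,\dots,r_n,-r_n$. For $k=1,\dots,d$, and for each sign $s=\pm1$, it performs the following step.

> **Step $(k,s)$.** Let $G$ be the group of entries whose coefficient of $\beta_k$ has sign $s$. Skip the step if $G$ is empty.
>
> 1. Divide each entry of $G$ by the absolute value of that coefficient.
> 2. Draw $4d$ entries of $G$ independently and uniformly, and test them.
> 3. Among the drawn entries that are positive on $M$, find a smallest one $h$ by comparisons. Call it the *pivot*.
> 4. Replace every $g\in G$ by $g-h$. If no drawn entry was positive, delete $G$ from the list instead.

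After the two steps for $k$, no entry involves $\beta_1,\dots,\beta_k$. So at the end every remaining entry is a constant. **If the copy of $\sigma r_i$ ends as a nonnegative constant, the round fixes term $i$ with sign $\sigma$.** If both signs qualify, either is used. The list is then discarded.

In the running example, suppose that the pivot of step $(1,-1)$ is $r_2$. The copies of $r_4$ and $r_6$ become $3-2\beta_2$ and $7-4\beta_2$. Step $(2,-1)$ scales them to $\frac32-\beta_2$ and $\frac74-\beta_2$. If the first of these is the pivot, the second becomes $\frac14$, and $|r_6|$ is replaced by $r_6$.

**Lemma 2.** *A completed round produces an instance with the same set of minimizers.*

**Lemma 3.** *A round that starts with $n$ terms leaves at most $n/2$ terms in expectation, where a round that stops counts as leaving none.*

### 3.3 Two Dimensions and Beyond

**Theorem 1.** *ELIMINATIONQR finds an exact minimizer of any instance with $n\ge1$ terms in dimension $d\ge1$, in expected time $O((10d)^{2d}n)$. For each fixed $d$ it is strongly polynomial. In particular, it solves QR in expected time $O(n)$ for $d=2$ and for every other fixed $d$.*

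This already gives the bounds of [14] in every fixed dimension. To obtain them with a constant independent of $d$, it suffices to use exhaustive search when $n$ is small compared with $d$.

**Corollary 1.** *For all $n,d\ge2$, QR can be solved in expected time $O(n^{d-1})$, with an absolute implied constant.*

## 4 Final remarks

Subtracting a pivot that is positive at the optimum never creates a false certificate. Subtracting one that is also small destroys few true certificates. These two observations replace the geometric searches of earlier work on QR. The constant in Theorem 1 is large, and no claim is made about practical speed compared with standard solvers [6].

# Appendix

## A Proofs of Theorems and Lemmas

**Lemma 1** (a test takes three recursive calls).

*Proof.* Find a minimizer $p$ of $f$ on $\{h=0\}$. The set $K=\{\beta:f(\beta)<f(p)\}$ is convex and misses this hyperplane. So either $K$ is empty and $p\in M$, or $K$ contains $M$ and lies strictly on one side. It suffices to decide, for $s=\pm1$, whether $K$ meets $\{sh>0\}$.

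Obtain $f_p$ from $f$ by fixing each term with $r_i(p)\ne0$ with its sign at $p$. Then $f_p=f$ near $p$. Since the remaining terms vanish at $p$, the function $f_p$ is affine along every ray from $p$. By convexity, a ray from $p$ that meets $K$ does so arbitrarily close to $p$. Hence

$$\text{a ray from }p\text{ meets }K\iff f_p\text{ strictly decreases along it.}\tag{1}$$

The rays from $p$ into $\{sh>0\}$ are exactly those through points of $\{h=s\}$. So $K$ meets $\{sh>0\}$ if and only if $f_p$ takes a value below $f(p)$ on $\{h=s\}$.

By (1) we also have $f_p\ge f(p)$ on $\{h=0\}$. Being Lipschitz, $f_p$ is therefore bounded below on the parallel hyperplanes $\{h=\pm1\}$. Its restrictions to them are thus instances, and solving both decides the question. ∎

**Lemma 2** (a round preserves $M$).

*Proof.* Let $U$ be the set on which all pivots of the round are positive. It is open and contains $M$. An entry changes only by positive scaling and by subtraction of pivots. So if the copy of $\sigma r_i$ ends as a nonnegative constant, then $\sigma r_i\ge0$ on $U$. The new function $f'$ therefore equals $f$ on $U$.

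Every point of $M$ is then a local minimizer of the convex function $f'$, and hence a global one. In particular $f'$ is bounded below. Suppose that $f'$ had a minimizer outside $M$. A segment joining it to $M$ would consist of minimizers of $f'$. Since $M$ is closed and $U$ is open, this segment would contain a point of $U\setminus M$. At that point $f=f'=\min f$, a contradiction. ∎

**Lemma 3** (a round halves the number of terms).

*Proof.* Fix $\beta^*\in M$, and call an entry *good* if it is nonnegative at $\beta^*$. Say that a completed step *loses* an entry if the entry was good before the step and is deleted or not good after it. At least one of $r_i$ and $-r_i$ starts out good, and term $i$ is fixed if that entry is never lost. So the number of terms left is at most the number of losses.

Consider a step, conditioned on everything before it, and let $m=|G|$. After scaling, list the good entries of $G$ as $g_1,g_2,\dots$ in nondecreasing order of value at $\beta^*$. If the step is completed, each drawn entry is strictly positive on $M$ or strictly negative on $M$. Hence, if any of $g_1,\dots,g_j$ is drawn, there is a pivot $h$ with $h(\beta^*)\le g_j(\beta^*)$, and $g_j$ is not lost. The expected number of losses in the step is therefore at most
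$$\sum_{j=1}^m\Big(1-\frac jm\Big)^{4d}\le m\int_0^1(1-t)^{4d}\,dt=\frac m{4d+1}.$$

The two groups for one variable are disjoint, so the sizes of all groups in the round sum to at most $2dn$. The expected number of losses is at most $2dn/(4d+1)<n/2$. ∎

**Theorem 1** (expected linear time).

*Proof.* Use induction on $d$. Correctness follows from Lemmas 1 and 2. We show that the expected time is at most $C_d\max(n,1)$, starting from $C_0=O(1)$.

A round has $2d$ steps, each with at most $8d$ tests, so it makes at most $48d^2$ recursive calls. A round with $n'\ge1$ terms thus has expected cost at most $(48d^2C_{d-1}+O(d^3))\,n'$. By Lemma 3, the expected sum of $n'$ over all rounds is at most $n+n/2+\dots=2n$. So we may take
$$C_d=96d^2C_{d-1}+O(d^3).$$
After division by $96^d(d!)^2$, the additive terms form a convergent series. Hence $C_d=O(96^d(d!)^2)=O((10d)^{2d})$.

For the bit lengths, fix $d$. Throughout a call, the terms of $f$ and $f_p$ are input terms of that call. Their affine parts are the input $\ell$ plus signed sums of input terms. The list is rebuilt in every round, so each entry and each tested function arises from input terms by a number of operations that depends only on $d$. All these objects, and hence all subinstances, have size polynomial in the input size, however many rounds occur. By induction, the same holds for the numbers computed in the recursive calls. ∎

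**Corollary 1** (a constant independent of $d$).

*Proof.* Keep a maximal independent set of columns of $X$, and set the other coefficients to zero. This takes $O(nd^2)=O(n^{d-1})$ operations, preserves the optimal value, and can only lower $d$. So assume that $X$ has rank $d$.

If $d\le2$, Theorem 1 gives $O(n)$. If $d\ge3$ and $n\ge(10d)^6$, then $(10d)^{2d}\le n^{d/3}\le n^{d-2}$, and Theorem 1 again suffices.

Otherwise $n<(10d)^6$. Since $X$ has rank $d$, no cell contains a line. Some minimizer is therefore a vertex of a cell, where $d$ residuals with independent $X_i$ vanish. Trying all $d$-subsets costs
$$\binom nd\,O(nd^2)=n^{d-1}\cdot O\!\left(\frac{(10d)^{12}d^2}{d!}\right)=O(n^{d-1}).\qquad∎$$

## B Pseudocodes

```
Algorithm 1: EliminationQR(f)
  while d > 0 and f has a term:                  // one round of Eliminate
      L ← copies of r_i and −r_i for every term i
      for k = 1..d, and for s = +1, −1:
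          G ← entries of L whose β_k-coefficient has sign s
          if G is empty: continue
          scale the entries of G so that this coefficient is s
          draw 4d entries of G with replacement
          h ← smallest drawn entry that is positive on M, found by tests
              (if Side reports a minimizer, return it)
          if h exists: subtract h from every entry of G
          else: delete G from L
      for each term i:
          if the copy of some σ·r_i is in L and is ≥ 0: fix i with sign σ
  return the origin
```

```
Algorithm 2: Side(f, h)
  p ← EliminationQR(f restricted to {h = 0})
  f_p ← f with every term that is nonzero at p fixed with its sign at p
  for s = +1, −1:
      q ← EliminationQR(f_p restricted to {h = s})
      if f_p(q) < f(p): return the sign s
  return the minimizer p
```

## References

[1] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4:387–421, 1989.

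[2] M. E. Dyer and A. M. Frieze. A randomized algorithm for fixed-dimensional linear programming. *Mathematical Programming* 44:203–212, 1989.

[3] E. Ezra, S. Har-Peled, H. Kaplan and M. Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913, 2017.

[4] E. Ezra and M. Sharir. The decision tree complexity for $k$-SUM is at most nearly quadratic. arXiv:1607.04336, 2016.

[5] D. M. Kane, S. Lovett and S. Moran. Generalized comparison trees for point-location problems. arXiv:1804.08237, 2018.

[6] R. Koenker. *quantreg: Quantile Regression*. R package, CRAN.

[7] R. Koenker and G. Bassett. Regression quantiles. *Econometrica* 46:33–50, 1978.

[8] Y. Li, J. Tang and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[9] N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM* 31:114–127, 1984.

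[10] N. Megiddo and A. Tamir. Finding least-distances lines. *SIAM Journal on Algebraic and Discrete Methods* 4:207–211, 1983.

[11] S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation* 106:286–303, 1993.

[12] S. Portnoy and R. Koenker. The Gaussian hare and the Laplacian tortoise. *Statistical Science* 12:279–300, 1997.

[13] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] S. Shetiya, S. Hasan, A. Asudeh and G. Das. Efficient strongly polynomial algorithms for quantile regression. arXiv:2307.08706, 2023.

[15] S. Volz, M. Storath and A. Weinmann. Fast and exact least absolute deviations line fitting via piecewise affine lower-bounding. arXiv:2512.20682, 2025.

[16] P. Yamamoto, K. Kato, K. Imai and H. Imai. Algorithms for vertical and orthogonal $L_1$ linear approximation of points. *Proc. 4th Symposium on Computational Geometry*, 352–361, 1988.

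[17] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters* 18:123–128, 1984.
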